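# A critical dimension for the parallel efficiency of random search with local minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study a parallel random search proposed by Liao for global optimization over a ball in $\mathbb R^n$. In each iteration $p$ processors step from the current local minimizer in uniformly random directions by uniformly random lengths. The trial points that stay in the ball are minimized locally, and the best point found so far is kept. Time is measured in iterations. Liao observed efficiencies above 1 with an implementation that adds line searches, and left open whether they persist in expectation.

For the algorithm without line searches we show that the average-efficiency is at most 1 if $n=1$, and is unbounded over smooth objective functions for all $n,p\ge2$. If the serial program may restart after an optimally chosen number of iterations, the efficiency for fixed $p\ge2$ is bounded over all problems if and only if $n\le5$. For $n\ge6$, any prescribed positive speedups on $2,\dots,P$ processors are approximated by a smooth function. For $n\le5$, the Laplace transform of the total work is nearly independent of $p$ when only a small fraction of the ball leads to an improvement on the starting point. The sharp exponents of this approximation in dimensions $2,3,4,5$ are $1/2,\ 1/3,\ 2/11,\ 1/13$.

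**Key words.** global optimization, random search, basin hopping, superlinear speedup, restarts.

## 1 Introduction

A common way to attack the problem

$$\min_{x\in\Omega}f(x),\tag{1}$$

where $\Omega\subset\mathbb R^n$ is a ball and $f$ is continuous, is to perturb the current local minimizer at random and apply a local algorithm to the result. Liao [6] proposed such a method in 1994, and closely related methods are now known as basin hopping [12]. In Liao's method the direction and the length of the step are both uniform, so nearby points are strongly favored. In its high level parallel form, $p$ processors each make one trial and all continue from the best result.

Liao defined the average-efficiency as the mean serial time divided by $p$ times the mean parallel time. It exceeded 1 in experiments with a molecular cluster, and [6, section 3] leaves open whether this would still happen with a large sample. We ask how large the efficiency of the method can be. We treat the sampling scheme analyzed in [6, section 2], without the one-dimensional minimizations added in the implementation, and we discard trial points outside $\Omega$.

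Superlinear speedup is known in other settings. Lai and Sahni [5] found it in branch and bound. Shonkwiler and Van Vleck [11] obtained it for independent runs of Monte Carlo methods. For independent runs it is limited to a constant factor once the serial program may restart, as in Luby, Sinclair and Zuckerman [7]. Indeed, if the first of $p$ runs ends in mean time $T$, then one run ends by time $2T$ with probability at least $1/(2p)$, so restarting takes mean time at most $4pT$.

The closest results for cooperating processors concern evolutionary algorithms on $\{0,1\}^n$. Jansen, De Jong and Wegener [4] gave a function on which keeping the best of many offspring is far better than using one offspring; see also He and Yao [3]. In that example both the dimension and the number of offspring grow. We obtain unbounded efficiency against the restarted program with two processors in a fixed dimension, and we find exactly the dimensions in which this is possible. They are $n\ge6$. We know of no earlier threshold of this kind.

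The basic idea is as follows. A trial falls within distance $\delta$ of the iterate with probability about $\delta$. Occasionally two processors do so together, and this biases the choice between two nearby basins by about $\delta$. A landscape can detect the bias by counting the outcomes of $\delta^{-2}$ choices. The count takes $\delta^{-3}$ iterations and is stored in $\delta^{-3}$ local minimizers, whose basins have total volume $\delta^{n-3}$. A long step into one of these basins destroys the count, and the expected number of such accidents is $\delta^{n-6}$. For $n=6$ we spread the count over many scales. For $n\le5$ we prove that no other landscape does better.

Detecting a bias with limited memory is known as the coin problem, and a threshold with exponent $1/3$ for it is due to Braverman, Garg and Zamir [1]. Our upper bound adapts the comparison of spread and second moment that Paterson, Peres, Thorup, Winkler and Zwick [10] used for the overhang problem.

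We describe the model and settle the question of the average-efficiency in section 2. In section 3 we construct the examples for $n\ge6$, and in section 4 we prove the bounds for $n\le5$. Section 5 contains some remarks and an open problem.

## 2 The model algorithm

We scale so that $\Omega$ is the closed ball $B(0,1/2)$, and let $\mu$ be volume normalized by $\mu(\Omega)=1$. A *problem* consists of a continuous function $f$, a Borel map $L:\Omega\to\Omega$ (the local procedure), and a nonoptimal starting point $x_0\in\Omega$. We write

$$g=f\circ L,\qquad A_{opt}=\{y\in\Omega:g(y)=\min_\Omega f\},\qquad v=\mu(A_{opt}),$$

and assume $v>0$.

The step length $r\in[0,1]$ will satisfy $\Pr(r\le t)=t^\alpha$, where $0<\alpha\le n$. We put $d=n/\alpha$. Liao's choice is $\alpha=1$, for which $d=n$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $n$ and $\alpha$.

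**Algorithm 1**

**Initialization.** Set $x=x_0$.

**Until $x$ is a global minimizer, do**

(1). Each of $p$ processors independently draws a uniform unit vector $\omega$ and a length $r$, and forms the trial point $y=x+r\omega$.

(2). Call a trial successful if $y\in\Omega$ and $g(y)<f(x)$. The winner is the successful trial with least $g(y)$, ties going to the processor with the lowest label.

(3). If there is a winner $y$, set $x\leftarrow L(y)$.

**End**

Let $\tau_p$ be the number of iterations and $T_p=\mathbb E\tau_p$. The total work is $p\tau_p$. If the serial program returns to $x_0$ after every $k$ iterations, with the best $k$ for the given problem, its mean time is

$$T^*=\inf_{k\ge1}\frac{\mathbb E\min(\tau_1,k)}{\Pr(\tau_1\le k)}\le T_1.$$

The average-efficiency and the restart-efficiency are

$$E_{av}(p)=\frac{T_1}{pT_p},\qquad E_{re}(p)=\frac{T^*}{pT_p}.$$

Let $K(x,\cdot)$ be the law of a trial from $x\in\Omega$. On $\Omega$ it has density $c_0\|x-y\|^{\alpha-n}$ with respect to $\mu$, where $c_0=2^{-n}/d$. Hence

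$$c_0\mu(A)\le K(x,A)\le\mu(A)^{1/d}\qquad(A\subset\Omega).\tag{2}$$

For $\alpha=1$ the first inequality is Proposition 2.1 of [6]. The second follows by comparing $A$ with the ball of equal volume centered at $x$. In particular,

$$\Pr(\tau_p>k)\le(1-c_0v)^{pk},\qquad v^{-1/d}\le pT_p\le p+\frac1{c_0v}.\tag{3}$$

### 2.1 Finite models

A *finite model* consists of finitely many distinct interior points of $\Omega$, called stations, a value for each station, and a Borel partition of $\Omega$ into possibly empty absorbing sets $A(z)$, one for each station $z$. We set $L=z$ on $A(z)$ and start from a nonoptimal station. We again require $v>0$.

Such models can be realized by smooth functions. Call $L$ a *descent procedure* for $f:\mathbb R^n\to\mathbb R$ if each $L(y)$ is a local minimizer joined to $y$ by a continuous path on which $f\le f(y)$. For the functions below, gradient flow is an example, apart from its behavior on a null set.

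**Proposition 2.1** *Let $n\ge2$. Given a finite model and $\eta>0$, there is a coercive $C^\infty$ function $f$ on $\mathbb R^n$, with finitely many critical points, all nondegenerate, whose local minimizers are exactly the stations and have the given values. Every descent procedure for $f$ agrees with the model outside a set of measure at most $\eta$.*

**Proof.** Let the stations be $z_1,\dots,z_N$. By regularity of $\mu$ and the Vitali covering theorem, there are finitely many disjoint closed balls, each carrying a label $i$, such that outside a set of measure $\eta$ every point of $A(z_i)$ lies in a ball labeled $i$. We may include a small ball labeled $i$ centered at $z_i$.

Take $G(y)=\phi(y_1)+y_2^2+\dots+y_n^2$, where $\phi$ is smooth and coercive, has finitely many critical points, all nondegenerate, and has exactly $N$ local minima, with the given values. Let $e_i$ be the local minimizers of $G$. For small $\epsilon$, the component $U_i$ of $\{G<G(e_i)+\epsilon\}$ containing $e_i$ contains no other critical point.

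For $n\ge2$, compactly supported diffeomorphisms of $\mathbb R^n$ act transitively on ordered tuples of distinct points of any given length [8]. Choose one that sends $z_i$ to $e_i$ and the center of every ball labeled $i$ into $U_i$. Precede it by a compactly supported diffeomorphism that contracts each ball sufficiently toward its center. The composition $\Phi$ maps every ball labeled $i$ into $U_i$.

Put $f=G\circ\Phi$. A path from $y\in\Phi^{-1}(U_i)$ on which $f\le f(y)$ cannot leave $\Phi^{-1}(U_i)$. Thus $L(y)=z_i$. □

Run the model and its realization on the same trials. By (2), they differ with probability at most $pT_p\eta^{1/d}$. By (3), the quantities $T_p$ and $T^*$ also converge as $\eta\to0$, uniformly over descent procedures. It therefore suffices to construct finite models.

By the *ball of size $\delta$ at $x$* we mean $B(x,\delta^{1/\alpha})$. A trial from $x$ hits it with probability $\delta$. If it lies in $\Omega$, its measure is $2^n\delta^d$.

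### 2.2 The average-efficiency

**Proposition 2.2** *Let $\alpha=1$ and $p\ge2$. If $n=1$, then $E_{av}(p)\le1$ for every problem. If $n\ge2$, then $E_{av}(p)$ is unbounded over smooth functions with descent procedures.*

**Proof.** If $n=1$, every trial hits $A_{opt}$ with the same probability $q=c_0v$. Thus $T_p=1/(1-(1-q)^p)\ge T_1/p$.

Let $n\ge2$. Fix distinct stations, listed from worst to best,

$$x_0,\dots,x_k,\ y_1,\ z_1,\ y_2,\ z_2,\ x_{opt}.$$

The following absorbing sets are balls, and the rest of $\Omega$ is $A(y_1)$.

| set | $A(x_i)$, $1\le i\le k$ | $A(z_1)$ | $A(y_2)$ | $A(z_2)$ | $A_{opt}$ |
|---|---|---|---|---|---|
| center | $x_{i-1}$ | $x_k$ | $y_1$ | $z_1$ | $y_2$ |
| size | $\eta^{2^i}$ | $\epsilon$ | $\epsilon^{0.9}$ | $\epsilon^{1.5}$ | $\epsilon^{1.1}$ |

From a station other than its center, a ball of size $\delta$ is hit with probability $O(\delta^2)$.

First let $\epsilon\to0$. Let $\pi_p>0$ be the limiting probability of visiting $x_k$, and let $s$ be the success probability of a trial from $x_k$. The station $z_1$ is entered from stations other than $x_k$ with probability $O(\epsilon^{1.1})$. From $z_1$ the next station is $z_2$ with probability $1-O(\epsilon^{0.3})$. All other entries to $z_2$ have probability $O(\epsilon^{1.9})$. So $z_2$ is visited with probability

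$$(1+o(1))\,\frac{\pi_p\,p\epsilon}{1-(1-s)^p}.$$

The mean stay there is $(1+o(1))/(pK(z_2,A_{opt}))$, and $K(z_2,A_{opt})=O(\epsilon^{2.2})$. Thus $z_2$ contributes at least a constant times $\epsilon^{-1.2}$ to $T_p$, while the other stations contribute $O(\epsilon^{-1.1})$. The same holds for one processor. Therefore

$$\lim_{\epsilon\to0}E_{av}(p)=\frac{\pi_1}{\pi_p}\cdot\frac{1-(1-s)^p}{ps}\ge\frac{\pi_1}{p\pi_p}.$$

Now let $\eta\to0$ and put $w_i=K(x_{i-1},\Omega)\in[c_0,1/2]$. The station following $x_{i-1}$ is $x_i$ with probability

$$(1+o(1))\,\eta^{2^i}\,\frac{p(1-w_i)^{p-1}}{1-(1-w_i)^p}.$$

The path $x_0,x_1,\dots,x_i$ thus has probability of order $\eta^{2^{i+1}-2}$. A jump to $x_i$ from a station before $x_{i-1}$ has probability $O(\eta^{2^{i+1}})$ and is negligible. Hence

$$\frac{\pi_1}{\pi_p}\to\prod_{i=1}^k\Big(\frac1p\sum_{j=0}^{p-1}(1-w_i)^{-j}\Big).$$

Each factor is at least $1+c_0/p$, and $k$ is arbitrary. □

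In this example the mean is governed by a rare trap. We next consider examples in which typical runs differ and restarting does not help.

## 3 Dimension six and above

By (3), the mean work lies between the orders $v^{-1/d}$ and $v^{-1}$. For $d\ge6$, the typical work can be prescribed essentially anywhere in this range, separately for each number of processors.

**Proposition 3.1** *Let $n\ge2$ and $d\ge6$. There is $c_1=c_1(n,\alpha)>0$ with the following property. Fix $P$, and let $t_1(v),\dots,t_P(v)$ satisfy $t_pv\le c_1$ and $t_pv^{1/d}\to\infty$ as $v\to0$. Then for all small $v$ there is a finite model with distinct values and $\mu(A_{opt})=v$ such that, as $v\to0$,*

$$\Pr(p\tau_p>ut_p)\to e^{-u}\qquad(u>0,\ 1\le p\le P).\tag{4}$$

*If all the $t_pv$ are also bounded away from zero, then $pT_p/t_p\to1$ and $T^*/t_1\to1$.*

**Proof.** Constants in this proof, other than $c_1$, may also depend on $P$. We choose a large integer $b$, then a large integer $J$, and then let $v\to0$.

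*The stations.* The stations other than $x_{opt}$ are arranged in successive layers. Each layer except the last has a size.

- For $j=J+1,\dots,2J$ in turn there are $\lceil4^jb/J\rceil$ *counting layers* of size $2^{-j}$. A counting layer of size $s$ has a station for each multiple $h$ of $s$ in $[-Pb,Pb]$. Its two successors in the next layer are $h+s$ and $h-s$, truncated to this interval. In the first layer we keep only $h=0$, which is $x_0$.
- Next is a *deciding layer*, with the same size and labels as the last counting layer. The single successor of $h$ is an index $q\in\{1,\dots,P\}$ for which $(q-1)b/4$ is nearest to $h$.
- Next are *waiting layers* of sizes $2^{-2J-1},2^{-2J-2},\dots$, ending with the first size $s$ for which $s^d\le v/J$. Each has stations $1,\dots,P$, and the successor of $q$ is $q$.
- The last layer also has stations $1,\dots,P$. We call them $z_1,\dots,z_P$.

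Give the stations distinct values, so that later layers are better and larger $h$ is better within a layer. The best station is $x_{opt}$.

*The geometry.* Put $x_{opt}=0$ and let $A_{opt}$ be the ball of measure $v$ about $0$. Choose $c_1$ so that $K(x,A_{opt})\le v/c_1$ whenever $\|x\|\ge1/4$ and $v$ is small. Since $K(0,A_{opt})=2^{-\alpha}v^{1/d}$, continuity allows us to place the $z_q$ on distinct rays with

$$K(z_q,A_{opt})=1/t_q.$$

Place all other stations independently and uniformly in the shell $1/4\le\|x\|\le3/8$. For such a station $z$, let $s_z$ be the size of its layer and $B_z$ the ball of size $s_z$ at $z$. For large $J$ and small $v$, these balls lie in $\Omega\setminus A_{opt}$. Assign $B_z$ to the successor of $z$. If there are two successors, assign a half-ball to each. A point claimed by several stations goes to the best of them. All remaining points go to $x_0$.

*The ideal run.* Consider the process that at $z$ ignores trials outside $B_z$ and uses the original assignment of $B_z$. At $z_q$ it ignores trials outside $A_{opt}$. The law of its stations and waiting times does not depend on the random positions.

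In a counting layer of size $s$ it chooses the better successor with probability

$$\frac{1-(1-s/2)^p}{1-(1-s)^p}=\frac12+\frac{(p-1)s}{8}+O(s^2).$$

Until truncation occurs, its label is therefore a partial sum of $\sum_is_i\xi_i$. Here the $s_i$ are the sizes of the counting layers, and the $\xi_i$ are independent signs with mean $(p-1)s_i/4+O(s_i^2)$.

As $J\to\infty$ we have $\sum s_i^2\to b$ and $\sum s_i^3\to0$. Thus, for large $J$, the full sum has mean within 1 of $(p-1)b/4$ and variance at most $b+1$. By Kolmogorov's inequality, all partial sums are within $b/10$ of their means with probability $1-O(1/b)$. On this event there is no truncation, and the run reaches $z_p$.

A layer of size $s$ uses at most $p/s$ trials on average. The mean work before the last layer is thus $O((J/v)^{1/d})=o(t_p)$ as $v\to0$. At $z_p$ every trial succeeds with probability $1/t_p$. So the ideal run satisfies (4) up to an error $O(1/b)$.

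*Stray trials.* A trial of the ideal run from a station $z$ in layer $i$ is called *stray* in either of two cases:

- it falls in $B_w$ for some $w\ne z$ in layer $i-1$ or later;
- it falls in $A_{opt}$, and $z$ is not in the last layer.

The balls of layers before $i-1$ are assigned to stations worse than $z$. Therefore Algorithm 1 and the ideal run agree until the first stray trial.

Averaging over the position of $w$ gives $\mathbb EK(z,B_w)\le Cs_w^d$. For $J<j\le2J$, the layers of size $2^{-j}$ use at most $C(b/J)2^{3j}$ trials on average and contain at most $C(b^2/J)2^{3j}$ stations. For a trial from one of them, the sum of $s_w^d$ over the relevant $w$ is at most $C(b^2/J)2^{(3-d)j}$, by summing a geometric series. So the expected number of stray trials of the first kind from the counting and deciding layers is at most

$$C\,\frac{b^3}{J^2}\sum_{j=J+1}^{2J}2^{(6-d)j}\le\frac{Cb^3}{J}.\tag{5}$$

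A waiting layer of size $s$ contributes at most $Cs^{-1}\cdot bs^{d-1}$, and these terms sum to at most $Cb\,2^{-2J}$. The last layer contributes at most $C\max_qt_q\cdot v/J\le C/J$. Stray trials of the second kind contribute $O(v(J/v)^{1/d})=o(1)$.

Summing over $p\le P$, we can fix distinct positions for which each of the $P$ runs has a stray trial with probability at most $Cb^3/J+o(1)$. Letting $b$ and $J$ grow sufficiently slowly as $v\to0$, with $b^3/J\to0$, proves (4).

*The means.* Suppose the $t_pv$ are bounded below. By (3) the variables $p\tau_p/t_p$ have uniformly exponential tails, so $pT_p/t_p\to1$.

A trial hits $A_{opt}$ with probability at most $1/t_1$ from every nonoptimal station other than $z_2,\dots,z_P$. From those stations the probability is $O(1/t_1)$, and the serial run visits them with probability $o(1)$. Hence $\Pr(\tau_1\le k)\le(1+o(1))k/t_1$ uniformly in $k$.

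Fix $\epsilon>0$. For $k\le\epsilon t_1$ we have $\mathbb E\min(\tau_1,k)\ge k(1-\epsilon-o(1))$, so the quotient defining $T^*$ is at least $(1-\epsilon-o(1))t_1$. For $k>\epsilon t_1$, both $\mathbb E\min(\tau_1,k)/t_1$ and $\Pr(\tau_1\le k)$ equal $1-e^{-k/t_1}+o(1)$ uniformly in $k$. Thus $T^*/t_1\to1$. □

**Corollary 3.2** *Let $n\ge2$ and $d\ge6$. For any positive numbers $e_2,\dots,e_P$ and $\epsilon$, there are a smooth function and a starting point such that, with every descent procedure,*

$$|E_{av}(p)-e_p|<\epsilon,\qquad|E_{re}(p)-e_p|<\epsilon\qquad(2\le p\le P).$$

**Proof.** Put $e_1=1$ and $t_p=c_1\min_qe_q/(e_pv)$, and apply Propositions 3.1 and 2.1. □

For example, with Liao's step lengths there is a smooth function of six variables on which two processors are about a million times faster than the restarted serial program, while three processors are about a million times slower.

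## 4 Below dimension six

In this section the problem is arbitrary. It may have infinitely many local minimizers, and their values may coincide. Define

$$I(x)=\{y\in\Omega:g(y)<f(x)\},\qquad m(x)=\mu(I(x)),\qquad s(x)=K(x,I(x)).$$

The quantity $m$ does not increase during a run. For $0<u<1$, the set $G_u=\{y:m(L(y))\le u\}$ is a sublevel set of $g$. It contains $\{g\le\gamma\}$ for any $u$-quantile $\gamma$ of $g$. Thus

$$\mu(G_u)\ge u,\qquad\text{and}\qquad G_u\subset I(x)\ \text{ if }m(x)>u.\tag{6}$$

We compare the work of different runs through the Laplace transforms

$$F_p(x)=\mathbb E_x\,e^{-\lambda p\tau_p},\qquad\lambda>0.$$

Thus $F_p(x)$ is the probability of finishing within an independent exponential budget of mean $1/\lambda$ trials.

The first lemma is a Markov chain form of the argument in [10, section 5.2].

**Lemma 4.1** *Let $(Z_i)$ be a finite Markov chain whose nonabsorbing states are $1,\dots,M$. Suppose each transition from one of these goes to a higher or an absorbing state. If $V$ is harmonic for the chain and takes values in $[0,1]$, then*

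$$\mathbb E\sum_i|V(Z_{i+1})-V(Z_i)|\le M^{1/3}.$$

**Proof.** Let $\pi_j$ be the probability of visiting $j$, and $\Delta_j$ the mean absolute change of $V$ on leaving $j$. Orthogonality of martingale increments gives $\sum\pi_j\Delta_j^2\le1$.

Let $U_j$ be the value of $V$ at the first state of the path outside $\{1,\dots,j-1\}$, and let $(U'_j)$ be an independent copy. Both are martingales, so $|U_j-U'_j|$ is a submartingale bounded by 1. With probability $\pi_j^2$ both copies are at $j$. In that case the difference is zero, and by Jensen's inequality its next absolute value has mean at least $\Delta_j$. Hence $\sum\pi_j^2\Delta_j\le1$. Hölder's inequality now gives

$$\sum\pi_j\Delta_j\le M^{1/3}\Big(\sum\pi_j\Delta_j^2\Big)^{1/3}\Big(\sum\pi_j^2\Delta_j\Big)^{1/3}\le M^{1/3}.\qquad\square$$

We cannot apply the lemma directly, since arbitrarily many local minimizers may share the same nearby basins. The main step below replaces them by a controlled number of auxiliary states.

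**Proposition 4.2** *Let $d<6$ and*

$$\beta=\min\Big\{\frac1d,\ \frac{6-d}{2d+3}\Big\}.$$

*For every problem, every $p$ and every $\lambda>0$, with $m_0=m(x_0)$,*

$$|F_p(x_0)-F_1(x_0)|\le Cp\,m_0^{\beta}\log^4(2/m_0).$$

**Proof.** We may assume $pm_0^{1/d}\le1/2$, since otherwise the bound is trivial. We consider only points with $f(x)\le f(x_0)$. They satisfy $ps(x)\le1/2$ by (2).

*Interpolation.* For nonoptimal $x$ write $s=s(x)$, and let $W_p(x,\cdot)$ be the law of the winner, given that there is one. A trial at a given point of $I(x)$ wins with probability between $(1-s)^{p-1}$ and 1. An iteration has a winner with probability between $ps(1-s)^{p-1}$ and $ps$. Hence

$$1-ps\le\frac{dW_p}{dW_1}\le1+2ps.\tag{7}$$

Let $N$ be the index of the first success in a sequence of trials from $x$. The work spent at $x$ is $p\lceil N/p\rceil$, and it is independent of the winner. Put $a_p(x)=\mathbb Ee^{-\lambda p\lceil N/p\rceil}$. Since $a_1=s/(s+e^\lambda-1)$,

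$$0\le a_1-a_p\le\lambda pa_1\le ps(1-a_1).\tag{8}$$

For $\theta\in[0,1]$ put

$$W=(1-\theta)W_1+\theta W_p,\qquad a=(1-\theta)a_1+\theta a_p.$$

Then $W\ge W_1/2$ and $|W_p-W_1|\le4psW$. Define a chain $(X_k)$ from $x_0$ as follows. At a nonoptimal point $x$ it is killed with probability $1-a(x)$. Otherwise it moves to $L(y)$, where $y$ has law $W(x,\cdot)$. Optimal points are absorbing. Let $V(x)$ be the probability of reaching an optimal point, with $V=0$ after killing. Then $V=F_1$ for $\theta=0$ and $V=F_p$ for $\theta=1$.

The transition operator is polynomial in $\theta$, and its restriction to nonoptimal points has supremum norm at most $1-c_0v/2$. We may therefore differentiate the equation $V=a\int V\circ L\,dW$ and iterate it. This gives

$$\partial_\theta V(x_0)=\mathbb E\sum_k\Big[(a_p-a_1)\int V\circ L\,dW+a\int V\circ L\,d(W_p-W_1)\Big](X_k),$$

where the sum stops at killing or absorption.

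By (8), the first term contributes at most $pm_0^{1/d}\,\mathbb E\sum_k(1-a(X_k))\le pm_0^{1/d}$ in absolute value. In the second term we may subtract $V(X_k)$ from the integrand. Writing $\Delta V_k=V(X_{k+1})-V(X_k)$, we obtain

$$|\partial_\theta V(x_0)|\le pm_0^{1/d}+4p\,\mathbb E\sum_ks(X_k)|\Delta V_k|.\tag{9}$$

For integer powers of two $u,\sigma\le1$, define

$$\mathcal C=\{x:u/2<m(x)\le u,\ \sigma/2<s(x)\le\sigma\},\qquad D=\mathbb E\sum_{k:\,X_k\in\mathcal C}|\Delta V_k|,$$

and put $\ell=\log_2(2/u)$. If $\mathcal C$ is nonempty, then $u<2m_0$ and

$$c_0u/2\le\sigma\le2u^{1/d}.\tag{10}$$

We bound $D$ in two ways.

*A bound from time.* By (2) and (6), $W(x,G_{u/2})\ge c_0u/(4\sigma)$ for $x\in\mathcal C$. After killing, or after a winner in $G_{u/2}$, the chain never returns to $\mathcal C$. So it visits $\mathcal C$ at most $C\sigma/u$ times on average. Since $V(X_k)$ is a martingale in $[0,1]$, we have $\mathbb E\sum_k|\Delta V_k|^2\le1$. The Cauchy–Schwarz inequality gives

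$$D\le C(\sigma/u)^{1/2}.\tag{11}$$

*A bound from volume.* We claim that

$$D\le C\ell^3(u/\sigma^d)^{1/3}.\tag{12}$$

For each power of two $r$ with $(\sigma/4)^{1/\alpha}\le r\le1$, partition $\mathbb R^n$ into cubes of side $r$. By (10) there are at most $C\ell$ such $r$.

Let $x\in\mathcal C$. The part of $I(x)$ outside the ball of size $\sigma/4$ at $x$ is hit with probability at least $\sigma/4$. It is covered by the shells $r/2<\|y-x\|\le r$, and each shell meets at most $C$ cubes of side $r$. On such a shell the density of $K(x,\cdot)$ is at most $Cr^{\alpha-n}$. So for some $r$ there is a cube $Q$ of side $r$ with

$$\operatorname{dist}(x,Q)\le r,\qquad\mu(Q\cap I(x))\ge c\,\sigma r^{n-\alpha}/\ell.\tag{13}$$

Let $Q(x)$ be the first such cube in a fixed list. For each cube that is chosen, put

$$I_Q=\bigcap_{x:\,Q(x)=Q}I(x),\qquad S_Q=Q\cap I_Q.$$

The sets $I(x)$ are sublevel sets of $g$, so $I_Q$ is the intersection of a decreasing sequence of them. Thus $\mu(S_Q)\ge c\sigma r^{n-\alpha}/\ell\ge c'\sigma^d/\ell$. For a fixed $r$, the sets $S_Q$ are disjoint and lie in a common set of measure at most $u$. The number $M$ of chosen cubes therefore satisfies

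$$1\le M\le C\ell^2u/\sigma^d.\tag{14}$$

Let $\nu_Q$ be the uniform law on $S_Q$. On $S_{Q(x)}\subset I(x)$ the density of $K(x,\cdot)$ is at least $cr^{\alpha-n}$. Hence

$$W(x,\cdot)\ge\rho\,\nu_{Q(x)}\quad(x\in\mathcal C),\qquad\text{where }\rho=c/\ell<1.$$

We now use the splitting technique of Athreya and Ney [2] and Nummelin [9]. Add the chosen cubes as auxiliary states. From $x\in\mathcal C$, if the chain is not killed, let it move with probability $\rho$ to $Q(x)$, and from there to $L(y)$ with $y$ drawn from $\nu_{Q(x)}$. Otherwise let it use the law $(W-\rho\nu_{Q(x)})/(1-\rho)$. Deleting the auxiliary states from a path recovers $(X_k)$. With $V(Q)=\int V\circ L\,d\nu_Q$, the function $V$ remains harmonic.

Suppose the chain leaves $Q$ by drawing $y\in S_Q$. Every later point $x'$ has $f(x')\le g(y)$, so $y\notin I(x')$. Any later auxiliary state $Q'$ thus has $y\notin I_{Q'}$. Since these sets are nested, $I_{Q'}\subsetneq I_Q$.

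Let $Z_0=x_0$, and let $Z_1,Z_2,\dots$ list the auxiliary states visited, followed by the final outcome (killed or optimal). By the preceding paragraph this Markov chain satisfies Lemma 4.1, with at most $M+1$ nonabsorbing states. So

$$\mathbb E\sum_i|V(Z_{i+1})-V(Z_i)|\le(M+1)^{1/3}.\tag{15}$$

Call the part of the path from $Z_i$ to $Z_{i+1}$ an excursion. There are at most $M+1$ excursions. Mark each step that starts in $\mathcal C$ or at an auxiliary state. Let $D_j$ be the expected sum, over all excursions, of the absolute change of $V$ in the $j$th marked step, counting zero if there is no such step. By the triangle inequality, $D\le\sum_jD_j$.

Each step from $\mathcal C$ ends its excursion with conditional probability at least $\rho$, and only the first step of an excursion can start at an auxiliary state. Hence $D_j\le(M+1)(1-\rho)^{j-2}$.

Also, if $Y$ is the state at a stopping time within the $i$th excursion, optional stopping and Jensen's inequality give

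$$\mathbb E|V(Y)-V(Z_i)|\le\mathbb E|V(Z_{i+1})-V(Z_i)|.$$

Apply this to both ends of the $j$th marked step, using the end of the excursion if that step does not exist. By (15), $D_j\le2(M+1)^{1/3}$.

Use the second bound for $j\le3+\rho^{-1}\log(M+1)$ and the first for larger $j$. Then $D\le C\rho^{-1}(M+1)^{1/3}\log(M+1)$. By (10) and (14), $\log(M+1)\le C\ell$, and (12) follows.

*Summation.* Combining (11) and (12),

$$\sigma D\le C\ell^3\min\{\sigma^{3/2}u^{-1/2},\ \sigma^{1-d/3}u^{1/3}\}.$$

If $d\le3$, the second entry is at most $Cu^{1/d}$ by (10). If $d>3$, the minimum is largest when the entries agree, that is, when $\sigma=u^{5/(2d+3)}$. Its value there is $u^{(6-d)/(2d+3)}$. In both cases $\sigma D\le C\ell^3u^\beta$.

There are at most $C\ell$ values of $\sigma$ for each $u$. Since $\beta>0$, the sum over $u<2m_0$ is at most $Cm_0^\beta\log^4(2/m_0)$. Insert this in (9) and integrate over $\theta$. □

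We now pass to a bound that is useful from any starting point.

**Proposition 4.3** *Let $d<6$. For every problem, all $p,q\ge1$ and all $\lambda>0$,*

$$F_q(x_0)\ge e^{-\lambda q}\Big(\frac{F_p(x_0)}{2pq}\Big)^{C}.\tag{16}$$

*Moreover, $E_{re}(p)\le p^{C}$ for every $p\ge2$.*

**Proof.** Put $\epsilon=F_p(x_0)$ and $u=(\epsilon/(2pq))^{C_1}$. By Proposition 4.2 we can choose $C_1=C_1(n,\alpha)$ so that $qu^{1/d}\le1/2$ and $|F_p-F_q|\le\epsilon/4$ wherever $m\le u$. This settles the case $m(x_0)\le u$.

Otherwise let

$$B=\{y\in G_u:F_p(L(y))\ge\epsilon/2\}.$$

By the strong Markov property, the first winner in $G_u$ of the $p$-processor run belongs to $B$ with probability at least $\epsilon/2$. By (6), this winner occurs in the first iteration that has a trial in $G_u$. At most $p/(c_0u)$ trials are used up to then, on average. By (2),

$$\frac\epsilon2\le\frac{p}{c_0u}\,\mu(B)^{1/d}.$$

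In the first iteration of the $q$-processor run, the first processor draws a point $y\in B$ with probability at least $c_0\mu(B)$. This point wins unless another trial falls in $I(L(y))$, which has probability at most $qu^{1/d}\le1/2$. Also $F_q(L(y))\ge\epsilon/4$. Hence

$$F_q(x_0)\ge e^{-\lambda q}\,\frac{c_0\epsilon}{8}\Big(\frac{c_0u\epsilon}{2p}\Big)^d,$$

which gives (16).

Now let $p\ge2$, $q=1$ and $\lambda=1/(pT_p)$. Jensen's inequality gives $F_p(x_0)\ge1/e$, so $F_1(x_0)\ge\delta:=p^{-C}$. For $k=\lceil\lambda^{-1}\log(2/\delta)\rceil$ we have

$$\Pr(\tau_1\le k)\ge F_1(x_0)-e^{-\lambda k}\ge\delta/2.$$

Thus $T^*\le2k/\delta\le p^{C'}\,pT_p$. □

Finally, we show that Proposition 4.2 has the right exponent.

**Proposition 4.4** *Let $n\ge2$, $1<d<6$ and $p\ge2$. There is a sequence of smooth problems with descent procedures, and of values of $\lambda$, such that $m_0\to0$ and*

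$$F_p(x_0)-F_1(x_0)\ge m_0^{\beta+o(1)}.$$

**Proof.** Constants may now depend on $p$. Let $\delta\to0$. Put $k=1$ if $d\le3$, and $k=\lfloor\delta^{-2(d-1)/5}/\log(1/\delta)\rfloor$ otherwise. Put $m_*=k^{3/2}\delta^d\log(1/\delta)$. Then

$$km_*=o(\delta),\qquad\delta\sqrt k=m_*^{\beta+o(1)}\to0.\tag{17}$$

As in section 3, use $k$ counting layers followed by a deciding layer, now all of size $\delta$. The labels are the integers of absolute value at most $\sqrt k\log(1/\delta)$, and they change by $\pm1$. The deciding layer sends positive labels to a station $z_+$ and the others to a station $z_-$. These two stations have the same value, so no move between them is possible.

Place the $N=O(m_*\delta^{-d})$ stations of the layers on a cubic grid of spacing $cN^{-1/n}$ in the shell. Their balls are disjoint for small $\delta$. A trial from one of these stations $z$ hits the ball of another with probability at most

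$$C\delta^d\sum_{w\ne z}\|z-w\|^{\alpha-n}\le CN\delta^d\le Cm_*.$$

Put $z_-$ in the shell, and put $z_+$ halfway between the center and the boundary of $A_{opt}$. Take $\lambda=v^{(1+1/d)/2}$ and let $v\to0$ for fixed $\delta$. Then $m_0\le Cm_*$, and $K(z_-,A_{opt})\ll\lambda\ll K(z_+,A_{opt})$. So $F_1(x_0)$ and $F_p(x_0)$ tend to the respective probabilities of the event $Z$ that the run reaches $z_+$ in the model with $A_{opt}$ removed.

Interpolate the laws of the winners as before, without killing. Differentiating the probability of a path gives

$$\partial_\theta\Pr(Z)=\mathbb E[1_ZS],$$

where $S$ is the sum of $d(W_p-W_1)/dW$ over the successive winners. By (7), its terms are martingale increments of size $O(\delta)$. Each move leaves its layer with probability at least $1/2$, so the mean number of moves is $O(k)$. Thus $S/(\delta\sqrt k)$ is bounded in $L^2$.

For a winner $y$ from $x$, let $w_-=K(x,\{g<g(y)\})$ and $w_+=K(x,\{g\le g(y)\})$. Then

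$$\frac{dW_p}{dW_1}(y)=\frac{s\sum_{i=1}^p(1-w_+)^{i-1}(1-w_-)^{p-i}}{1-(1-s)^p}=1+\frac{p-1}{2}(s-w_--w_+)+O(s^2).$$

With probability $1-O(km_*/\delta)=1-o(1)$, every winner lies in the ball of the current station. On this event, if $\xi_i$ are the signs of the counting steps,

$$S=\frac{(p-1)\delta}{4}\sum_{i=1}^k\xi_i+O\big(k(\delta^2+m_*)\big).$$

The error is $o(\delta\sqrt k)$ by (17).

If some winner lies outside the current ball, complete the sequence $(\xi_i)$ with fair signs. Each sign then has conditional mean $O(\delta)$. The relative entropy of the sequence with respect to independent fair signs is therefore $O(k\delta^2)=o(1)$, and the two sequences can be coupled to agree with probability $1-o(1)$. Truncation also has probability $o(1)$. Outside these exceptional events, $Z$ is the event $\sum\xi_i>0$.

For fair signs, the positive part of $\sum\xi_i$ has mean at least $c\sqrt k$. The $L^2$ bound now gives $\mathbb E[1_ZS]\ge c\delta\sqrt k$, uniformly in $\theta$. Integrate over $\theta$, and apply (17) and Proposition 2.1. □

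## 5 Concluding remarks

We have determined when the efficiency of Algorithm 1 admits a bound independent of the problem. For uniform step lengths and any fixed $p\ge2$, the results are as follows.

| dimension | $\sup E_{av}(p)$ | $\sup E_{re}(p)$ |
|---|---|---|
| $n=1$ | at most 1 | at most 1 |
| $2\le n\le5$ | infinite | at most $p^C$ |
| $n\ge6$ | infinite | infinite |

For $n\ge2$ and step lengths with $\Pr(r\le t)=t^\alpha$, $0<\alpha\le n$, the restart-efficiency is bounded exactly when $\alpha>n/6$. The threshold thus measures how strongly the search favors nearby points.

Our restarts depend only on the number of iterations, and our examples are constructed functions. The cluster problems tested in [6] all have $n\ge6$, but we make no claim about the cause of the efficiencies measured there.

We close with an open problem. For the Lennard-Jones potential, with gradient flow as the local procedure and a fixed number of processors, does the restart-efficiency stay bounded as the number of atoms grows?

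## References

[1] M. Braverman, S. Garg, and O. Zamir. Tight space complexity of the coin problem. In *Proc. 62nd IEEE Symposium on Foundations of Computer Science*, 2021. Also ECCC Report TR21-083.

[2] K. B. Athreya and P. Ney. A new approach to the limit theory of recurrent Markov chains. *Trans. Amer. Math. Soc.*, 245:493–501, 1978.

[3] J. He and X. Yao. Average drift analysis and population scalability. *IEEE Trans. Evolutionary Computation*, 21:426–439, 2017.

[4] T. Jansen, K. A. De Jong, and I. Wegener. On the choice of the offspring population size in evolutionary algorithms. *Evolutionary Computation*, 13:413–440, 2005.

[5] T.-H. Lai and S. Sahni. Anomalies in parallel branch-and-bound algorithms. *Comm. ACM*, 27:594–602, 1984.

[6] A. Liao. A new parallel algorithm for global optimization with application to the molecular cluster problem. Technical report, Advanced Computing Research Institute, Cornell Theory Center, 1994.

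[7] M. Luby, A. Sinclair, and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Inform. Process. Lett.*, 47:173–180, 1993.

[8] P. W. Michor and C. Vizman. $n$-transitivity of certain diffeomorphism groups. *Acta Math. Univ. Comenianae*, 63:221–225, 1994.

[9] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, 43:309–318, 1978.

[10] M. Paterson, Y. Peres, M. Thorup, P. Winkler, and U. Zwick. Maximum overhang. *Amer. Math. Monthly*, 116:763–787, 2009. Section numbers refer to arXiv:0707.0093.

[11] R. Shonkwiler and E. Van Vleck. Parallel speed-up of Monte Carlo methods for global optimization. *J. Complexity*, 10:64–95, 1994.

[12] D. J. Wales and J. P. K. Doye. Global optimization by basin-hopping and the lowest energy structures of Lennard-Jones clusters containing up to 110 atoms. *J. Phys. Chem. A*, 101:5111–5116, 1997.
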